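\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\begin{document}

\begin{center}
{\Large Optimal Tail Index Estimation with an Unknown Number of Outliers via the Plateaus of a Smooth Plot}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent We show that the sample fraction of a robust tail index estimator can be chosen from the data when neither the second-order behaviour of the tail nor the number of outliers is known. Under the usual second-order condition with a negative parameter, a rule based on the plateaus of a smooth kernel plot attains the rate of an oracle that knows both, even if an adversary places the outliers. The constant in front of this rate can be made arbitrarily small, but no estimator makes it zero, and none attains the rate when the second-order parameter vanishes. A finite-sample inequality with matching lower bounds gives the exact order of the cost of misleading plateaus.\medskip

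\noindent\textbf{Keywords:} Adaptive estimation; Extreme value index; Robustness; Sample fraction; Second-order regular variation.\smallskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62G35; 62G20; 62C20.

\section{\textbf{Introduction}}\label{sec1}

\noindent Consider independent positive random variables $X_1,\dots,X_n$ with a common distribution function (cdf) $F$. Write $\overline F:=1-F$ and $U(t):=F^{\leftarrow}(1-1/t)$ for $t>1$. Throughout, $F$ is of Pareto type with tail index $\gamma>0$, which means that for every $x>0$
\begin{equation}
U(tx)/U(t)\rightarrow x^{\gamma},\quad\text{as }t\rightarrow\infty. \label{RV}
\end{equation}
The estimator of \cite{Hill75} and its smoothed versions, due to \cite{CDM85}, have the form
\begin{equation}
\sum_{i=1}^{k}\frac{i}{k}\,\mathbb K\Big(\frac{i}{k}\Big)\log\frac{X_{n-i+1:n}}{X_{n-i:n}}, \label{cdm}
\end{equation}
where $X_{1:n}\leq\dots\leq X_{n:n}$ are the order statistics and $\mathbb K$ is a kernel. Their accuracy depends on $k$, which is often read off a stable region of the plot of the estimates \citep{DHR00}. Under second-order conditions, \cite{HW85}, \cite{DK98} and \cite{DHPV01} estimate the best $k$. When the bias is only bounded from above, \cite{CK15} and \cite{BT15} obtain the best adaptive rate, which involves an iterated logarithm. \cite{LST25} give guarantees under (\ref{RV}) alone. All these results concern clean samples.\medskip

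\noindent A separate literature deals with outliers, largely through the density power divergence of \cite{Basu98}; see \cite{Kim2008} and \cite{DGG13}. \cite{BKS19} trim Hill's estimator and select the amount of trimming from the data, for a given $k$. Recently, \cite{MMN25} singled out two difficulties of tail index estimation, sensitivity to outliers and instability in the choice of $k$. In response they inserted a smooth rank weight into the divergence. Their limit theorems are for a clean sample and a deterministic $k$, so they do not tell us whether both difficulties can be overcome together.\medskip

\noindent There are reasons to doubt it. Bias spoils the plot for large $k$, outliers spoil it for small $k$, and outliers can create a stable region at a wrong level. For density estimation over H\"older classes, \cite{LG19} proved that one cannot adapt to both the smoothness and the proportion of arbitrary contamination. The veto of \cite{Bak84} is a similar obstruction for inverse problems with an unknown noise level.\medskip

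\noindent We settle the question under the second-order condition, which is the standard assumption of the field and the one made by \cite{MMN25}. Let $\tau\leq0$ be the second-order parameter, and let $r_n$ be the rate obtained by choosing $k$ with knowledge of the bias and of the number of outliers. We prove the following.
\begin{itemize}
\item One estimator attains $r_n$ for every $\tau<0$ and every number of adversarial outliers up to a ceiling, which may be any prescribed $o(n)$. The constant in front of $r_n$ can be made as small as desired.
\item For no $\tau<0$ can $r_n$ be replaced by $o(r_n)$.
\item For $\tau=0$ no estimator attains $r_n$, even up to a power of $\log n$.
\end{itemize}
Behind the first assertion is a finite-sample result. Suppose that the population plot has no misleading flat stretch $[k/R,k]$. Then adaptation multiplies the sampling error by $\sqrt{\log\log R}$ and, beyond an explicit number of harmless outliers, multiplies the effect of the outliers by $R$. Both factors are sharp.\medskip

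\noindent Several ingredients are borrowed. Our condition on flat stretches is modelled on the self-similarity and polished tail conditions used for adaptive confidence sets by \cite{GN10} and \cite{SVZ15}. Searching for a plateau is a familiar heuristic \citep{FJS05}, related to the quasi-optimality criterion of inverse problems. The second step of our rule is the method of \cite{Lep90}, which has been used before for an unknown contamination level \citep{LG19,DM22}. The bias correction is a damped form of the generalized jackknife \citep{GMN00}.\medskip

\noindent Section \ref{sec2} describes the contamination model, and Section \ref{sec3} constructs the estimators. The theorems are stated in Section \ref{sec4}, illustrated in Section \ref{sec5} and proved in Section \ref{sec6}. The auxiliary results are in Section \ref{sec7}.

\section{\textbf{Contaminated samples and the oracle rate}}\label{sec2}

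\noindent We observe a vector $Y\in(0,\infty)^n$ with $Y_i\neq X_i$ for at most $m$ indices $i$. These indices and the new values may depend on the whole sample and on the estimator. The error of an estimator $\widetilde\gamma$ is therefore measured by
\[
\Err_m(\widetilde\gamma):=\sup\big\{|\widetilde\gamma(Y)-\gamma|:\ \#\{i:Y_i\neq X_i\}\leq m\big\}.
\]
This is a universally measurable function of $X_1,\dots,X_n$, and $\Err_0$ is the error on the clean sample.

For $\tau\leq0$, let $\mathcal S_\tau$ be the set of cdf's that satisfy, for some $\gamma>0$ and all $x>0$,
\begin{equation}
\lim_{t\rightarrow\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{a(t)}=\frac{x^{\tau}-1}{\tau}. \label{SO}
\end{equation}
Here $a$ tends to zero and is ultimately of one sign, and the limit is read as $\log x$ if $\tau=0$. The convergence is locally uniform and $|a|$ is regularly varying with index $\tau$. For these facts, and for the equivalent formulation in terms of $\overline F$, see Section 2.3 and Appendix B of \cite{deHF06}. With $\overline a(t):=\sup_{s\geq t}|a(s)|$, the \emph{oracle rate} is
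\[
r_n(F,m):=\inf_{1\leq k\leq n}\Big\{\overline a(n/k)+\frac{1}{\sqrt k}+\frac mk\Big\}.
\]
The three terms are the bias, the sampling error and the effect of the outliers for a bounded-influence estimator that uses $k$ order statistics. If $a(t)\sim ct^{-\beta}$ with $\beta>0$, then
\begin{equation}
r_n(F,m)\asymp n^{-\beta/(2\beta+1)}+(m/n)^{\beta/(\beta+1)}. \label{power}
\end{equation}
The first term is the optimal rate of \cite{HW84} for clean data.

\section{\textbf{Plateau estimation of the tail index}}\label{sec3}

\noindent Let $\Phi(s):=c_0(1/4-|s-1/2|)_+$, with $c_0\approx7.65$ chosen so that $\int_0^1\Phi(s)s^{-1}ds=1$. Thus $\Phi$ is supported by $[1/4,3/4]$, bounded by $2$ and $8$-Lipschitz. Put $N(x):=\#\{i:Y_i>x\}$. For real $0<k\leq n/4$ we define the plot
\[
T(k):=\sum_{i=1}^{n-1}\Phi\Big(\frac ik\Big)\log\frac{Y_{n-i+1:n}}{Y_{n-i:n}}
=\int_0^\infty\Phi\Big(\frac{N(x)}{k}\Big)\frac{dx}{x}.
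\]
This is (\ref{cdm}) with $\mathbb K(s)=\Phi(s)/s$. Because the weight is Lipschitz and vanishes near both ends, $T$ is stable under contamination even when $F$ is discontinuous (Lemma \ref{stable}). Its population version is
\begin{equation}
g(k):=\int_0^\infty\Phi\Big(\frac{n\overline F(x)}{k}\Big)\frac{dx}{x}
=\int_0^1\Phi'(s)\log U\Big(\frac{n}{ks}\Big)ds, \label{g}
\end{equation}
where the equality follows from Fubini's theorem. By (\ref{RV}), $g(k)\rightarrow\gamma$ as $k/n\rightarrow0$. We write $b(k):=\sup_{0<j\leq k}|g(j)-\gamma|$.\medskip

\noindent\textbf{The plateau rule.} The rule takes an upper limit $K\geq1$, a continuous function $S$ on $(0,K]$, a width $R>1$ and a number $\sigma\geq0$. Call $k\in[1,K]$ \emph{$\delta$-flat} if
\[
|S(j)-S(k)|\leq\delta+\sigma/\sqrt j\quad\text{for all }j\in[k/R,k].
\]
Let $k_\delta$ be the \emph{largest} $\delta$-flat point, if there is one. On the grid $\mathcal D:=\{2^i/n:i=0,1,\dots\}$, let $\widehat\delta$ be the smallest $\delta$ for which $k_\delta$ exists and
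\begin{equation}
|S(k_\delta)-S(k_{\delta'})|\leq16\,\delta'\quad\text{for all }\delta'\in\mathcal D,\ \delta'\geq\delta. \label{agree}
\end{equation}
Such a $\delta$ exists, since $k_\delta=K$ for large $\delta$. The rule selects $\widehat k:=k_{\widehat\delta}$ and returns $S(\widehat k)$.

The plot is thus read from right to left, so that the most corruptible part comes last. A flatter plateau is accepted only if its level agrees with all the rougher ones met before. The adversary may still attract $\widehat k$ to an artificial plateau, but only to one at nearly the right level.\medskip

\noindent\textbf{The automatic estimator.} Fix $\xi\in(0,1)$ and a sequence $\epsilon_n\rightarrow0$ with $\epsilon_n\geq n^{-1/2}$. This sequence is a ceiling on the proportion of outliers and may decrease arbitrarily slowly. Put $p_n:=\exp(-\sqrt{\log(1/\epsilon_n)})$ and $K:=np_n$, take $n$ so large that $4\leq K\leq n/4$, and let
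\[
\widehat\theta:=\frac{T(K/2)-T(K/4)}{T(K)-T(K/2)}.
\]
If $\widehat\theta$ is undefined or outside $(0,1)$, return $T(K)$. Otherwise set $\widehat\beta:=\log_2(1/\widehat\theta)$, $\widehat R:=2^{1/\widehat\beta}$ and $\widehat\lambda:=\lambda(T(K),\widehat\beta)$, where
\[
\lambda(\gamma,\beta):=\xi\Big(\frac{\xi}{Q(\gamma,\beta)}\Big)^{2\beta},\qquad
Q(\gamma,\beta):=1+\frac{1536\,\gamma\,2^{1/\beta}}{1-2^{-\beta}}.
\]
Apply the plateau rule, with width $\widehat R$ and $\sigma=0$, to
\begin{equation}
S(k):=T(k)-(1-\widehat\lambda)\,\frac{T(k)-T(k/2)}{1-\widehat\theta}. \label{S}
\end{equation}
Project the result onto the interval with centre $T(K)$ and radius $1/\log(1/p_n)$, and call the outcome $\widehat\gamma_\xi$. Formula (\ref{S}) deliberately leaves a fraction $\widehat\lambda$ of the bias in the plot, because the regular decay of this remainder is what excludes misleading plateaus.

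\section{\textbf{Main results}}\label{sec4}

\noindent We begin with a fixed sample size. Given $16\leq R\leq K\leq n/4$ and $\Gamma\geq5$, let $\mathcal F(R)$ be the set of cdf's that satisfy (\ref{RV}) and the following assumptions:
\begin{itemize}
\item $[A1]$ $\log U(8t)-\log U(t)\leq\Gamma$ for $t\geq n/K$.
\item $[A2]$ $|g(k)-\gamma|\leq4\sup_{k/R\leq j\leq k}|g(j)-g(k)|$ for $1\leq k\leq K$.
\end{itemize}
Assumption $[A1]$ only fixes a scale. Assumption $[A2]$ is what one takes for granted when looking for a stable region: where the population plot is flat over a window of width $R$, it is close to $\gamma$. For $\kappa>0$ we put
\[
m_0(k):=\max\big(\kappa^2,\ \kappa\sqrt{k/R}\,\big).
\]

\begin{theorem}\label{T1}
(oracle inequality) Let $\kappa\geq4$, and let $\widehat\gamma$ be the value returned by the plateau rule with $S=\min(T,2\Gamma)$, width $R$ and $\sigma=48\Gamma\kappa$. For every $F\in\mathcal F(R)$ and $k\in[1,K]$, with probability at least $1-2(2+\log_2R)e^{-\kappa^2/10}$, we have for all $m\geq0$
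\[
\Err_m(\widehat\gamma)\leq192\Big\{b(k)+\frac{48\Gamma\kappa}{\sqrt k}
+16\Gamma\min\Big(1,\frac{Rm}{k}\Big)\Ind_{\{m>m_0(k)\}}\Big\}.
\]
\end{theorem}

\noindent At a fixed confidence level, $\kappa$ may be taken of order $\sqrt{\log\log R}$. The next theorem shows that this order, the threshold $m_0(k)$ and the factor $R$ are all optimal up to constants depending on $\Gamma$. It applies to every estimator, including minimum divergence estimators with any data-driven tuning. Let $\mathcal F_k:=\{F\in\mathcal F(R):b(k)=0\}$.

\begin{theorem}\label{T2}
(sharpness) Suppose that an estimator $\widetilde\gamma$ and a number $\kappa>0$ satisfy
\begin{equation}
\PP_F\big(\Err_0(\widetilde\gamma)>\kappa/\sqrt k\,\big)\leq1/4\quad\text{for all }k\in[1,K],\ F\in\mathcal F_k. \label{clean}
\end{equation}
\begin{itemize}
\item[(i)] If $R\geq16^5$, then $\kappa\geq\frac16\sqrt{\log\lfloor\log_{16}R\rfloor}$.
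\item[(ii)] For every $k\in[1,K]$ and every integer $m$ with $64\,m_0(k)\leq m\leq K$, there is $F\in\mathcal F_k$ such that
\[
\PP_F\Big(\Err_m(\widetilde\gamma)\geq\frac1{32}\min\Big(1,\frac{Rm}{k}\Big)\Big)\geq\frac12.
\]
\end{itemize}
\end{theorem}

\noindent We now come to the principal result, in which nothing is assumed about $F$ beyond (\ref{SO}).

\begin{theorem}\label{T3}
(adaptation to the tail and to the outliers) Let $F\in\mathcal S_\tau$ for some $\tau<0$, and let $0\leq m_n\leq n\epsilon_n$. Then for every $z\geq4$
\[
\limsup_{n\rightarrow\infty}\PP_F\big(\Err_{m_n}(\widehat\gamma_\xi)>192\,\xi z\,r_n(F,m_n)\big)\leq4e^{-z^2/10}.
\]
In particular $\Err_{m_n}(\widehat\gamma_\xi)=O_{\PP}(r_n(F,m_n))$. Under (\ref{RV}) alone, $\Err_{m_n}(\widehat\gamma_\xi)\overset{\PP}{\rightarrow}0$.
\end{theorem}

\noindent The estimator does not depend on $\gamma$, $\tau$, $a$ or $m_n$. The rate involves the actual number $m_n$ of outliers rather than the ceiling, and there is no logarithmic loss. Since $\xi$ is arbitrary, one may hope to remove the bias completely and gain an order of magnitude, or to include $\tau=0$. Neither is possible.

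\begin{theorem}\label{T4}
(limits of adaptation) Let $m_n=\lfloor n^\nu\rfloor$ with $0<\nu<1$.
\begin{itemize}
\item[(i)] Let $\tau=-\beta<0$ and $\nu>\beta/(2\beta+1)$. No sequence of estimators satisfies, for every $F\in\mathcal S_\tau$, both
\[
\Err_0=O_{\PP}\big(r_n(F,0)\big)\quad\text{and}\quad\Err_{m_n}=o_{\PP}\big(r_n(F,m_n)\big).
\]
\item[(ii)] Let $L\geq0$. No sequence of estimators satisfies, for every $F\in\mathcal S_0$, both
\[
\Err_0=O_{\PP}\big(r_n(F,0)\log^Ln\big)\quad\text{and}\quad\Err_{m_n}=O_{\PP}\big(r_n(F,m_n)\log^Ln\big).
\]
\end{itemize}
\end{theorem}

\noindent In both parts the failure occurs at a single cdf that does not depend on $n$. Theorems \ref{T3} and \ref{T4} therefore concern the same, pointwise, kind of asymptotics.

\section{\textbf{Examples}}\label{sec5}

\noindent We work out the rates for the two models simulated by \cite{MMN25}.
\begin{itemize}
\item For the Burr tail $\overline F(x)=(1+x^{1/c})^{-c/\gamma}$ we have $a(t)\sim\gamma t^{-\gamma/c}$. With $\gamma=1/2$ and $c=1/4$, the error of $\widehat\gamma_\xi$ is $O_{\PP}(n^{-2/5}+(m_n/n)^{2/3})$.
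\item For the Fr\'echet cdf $F(x)=\exp(-x^{-1/\gamma})$ we have $a(t)\sim\gamma/(2t)$. The error of the same estimator is $O_{\PP}(n^{-1/3}+(m_n/n)^{1/2})$.
\end{itemize}
The rate for clean data thus survives $n^{2/5}$ arbitrary outliers in the first model and $n^{1/3}$ in the second.

Theorem \ref{T1} gives uniform statements. Let $K=np_0$ with $p_0$ fixed, assume $[A1]$, and suppose that $Cp^\beta\leq|g(np)-\gamma|\leq2Cp^\beta$ for $p\leq p_0$. If $R^\beta\geq3$, then $|g(k/R)-\gamma|\leq\frac23|g(k)-\gamma|$, so $[A2]$ holds. At a fixed confidence level, one estimator then has the rate (\ref{power}) uniformly over each of these classes and over $m$. This covers samples from a mixture $(1-\epsilon)F+\epsilon H$ with arbitrary $H$, for which $m$ is binomial. For fixed $\epsilon$ the resulting bound is of order $\epsilon^{\beta/(\beta+1)}$.

\section{\textbf{Proofs}}\label{sec6}

\noindent We may write $X_i=U(1/V_i)$ with $V_i$ independent and uniform on $(0,1)$. Put
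\[
B(u):=\#\{i:nV_i<u\},\qquad D(j):=\min\Big(j,\ \sup_{0\leq u\leq j}|B(u)-u|\Big).
\]
For the lower bounds we use the following family. Given a measurable function $h$ on $(0,1)$, bounded away from $0$ and $\infty$, let $F_h$ be the cdf with $\log U(1/p)=\int_p^1h(s)s^{-1}ds$. Its tail index is $\gamma=h(0+)$ whenever this limit exists. Integration by parts in (\ref{g}) gives
\begin{equation}
g(j)=\int_{1/4}^{3/4}h(js/n)\,\Phi(s)\frac{ds}{s}, \label{avg}
\end{equation}
which is an average of $h$ over $[j/(4n),3j/(4n)]$. If $h(1/t)-\gamma$ is positive and regularly varying with index $\tau$, then $F_h\in\mathcal S_\tau$ with $a(t)=h(1/t)-\gamma$, by the uniform convergence theorem.

\subsection{Proof of Theorem \ref{T1}}

We work on the event of Lemma \ref{noise} with $z=\kappa$, and fix $m$ and $Y$. Let $\Pi:=\min(1,Rm/k)\Ind_{\{m>m_0(k)\}}$. For $j\geq k/R$ we have
\[
\min(1,m/j)\leq\kappa/\sqrt j+\Pi.
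\]
Indeed, if $m\leq\kappa^2$ the left side is at most $\sqrt{m/j}\leq\kappa/\sqrt j$. If $m\leq\kappa\sqrt{k/R}$, then $m\leq\kappa\sqrt j$. In the remaining case the left side is at most $\Pi$.

By Lemma \ref{stable} it follows that, for $k/R\leq j\leq K$,
\[
|S(j)-g(j)|\leq16\Gamma\Big\{\frac{D(j)}{j}+\min\Big(1,\frac mj\Big)\Big\}
\leq\frac{48\Gamma\kappa}{\sqrt{\min(j,k)}}+16\Gamma\Pi.
\]
Hence Lemma \ref{plateau} applies with $G=g$ and $r=b(k)+48\Gamma\kappa/\sqrt k+16\Gamma\Pi$. This is the asserted bound. \qed

\subsection{Proof of Theorem \ref{T2}}

All functions $h$ below are bounded by $2$, so $[A1]$ holds because $2\log8<5$.

(i) This part follows the multiple-hypothesis argument of \cite{CK15} and \cite{BT15}. Let $I:=\lfloor\log_{16}R\rfloor\geq5$ and $\mu:=\frac12\sqrt{\log I}$. For $1\leq i\leq I$ put
\[
v_i:=4^{-i}K,\qquad d_i:=\mu/\sqrt{v_i},\qquad h_i:=1-d_i\Ind_{(0,v_i/n]},
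\]
and let $h_0:=1$. Since $K\geq R\geq16^I$, we have $v_i\geq4^I$, $d_i\leq1/2$ and $Rv_i\geq K$. Every window $[j/R,j]$ with $j\leq K$ therefore contains $\min(j,v_i)$. By (\ref{avg}), the population plot of $F_{h_i}$ equals its tail index $1-d_i$ on $(0,v_i]$. Thus $F_{h_i}\in\mathcal F_{v_i}$.

Let $\PP_i$ be the law of a sample from $F_{h_i}$, and suppose that $\kappa<\mu/3$. The events $A_i:=\{|\widetilde\gamma-1+d_i|<d_i/3\}$ are disjoint because $d_{i+1}=2d_i$, and $\PP_i(A_i)\geq3/4$ by (\ref{clean}). For some $i$ we have $\PP_0(A_i)\leq1/I$. Proposition \ref{dist} and the data processing inequality give
\[
\tfrac14\log I=v_id_i^2\geq\KL(\PP_i\|\PP_0)\geq\tfrac34\log I-\log2,
\]
which is false for $I\geq5$.

(ii) Put $l:=\max(k,m)$, $v:=\max(4k/R,m)$ and $d:=m/(4v)$. Then
\[
1\leq v\leq l\leq K,\qquad Rv\geq4l,\qquad\tfrac1{16}\min(1,Rm/k)\leq d\leq\tfrac14.
\]
Let $h_0$ equal $2$ on the intervals $(4^il/n,4^{i+1}l/n]\cap(0,1)$ with $i=0,2,4,\dots$, and $1$ elsewhere. Let $h_1:=h_0-d\,\Ind_{(0,v/n]}$. The two tail indices are $1$ and $1-d$.

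We check $[A2]$ at a point $j$ for both cdf's. If $j\leq4l$, the window $[j/R,j]$ contains $\min(j,v)$, where the plot equals the tail index. If $j>4l$, then, as $R\geq16$, the window contains two consecutive terms of $l,4l,16l,\dots$. By (\ref{avg}) the values of the plot at these points differ by at least $1$. The right side of $[A2]$ is then at least $2$, while the left side is at most $2$. Hence $F_{h_0}\in\mathcal F_l\subset\mathcal F_k$ and $F_{h_1}\in\mathcal F_v$.

Proposition \ref{dist} gives $n\TV(F_{h_0},F_{h_1})\leq vd=m/4$. The assumption $m\geq64\,m_0(k)$ implies $m\geq8\kappa\sqrt v$, that is, $\kappa/\sqrt v\leq d/2$. By (\ref{clean}), the event $\{\Err_0>d/2\}$ has probability at most $1/4$ under $F_{h_1}$. By Proposition \ref{mimic}, the event $\{\Err_m\geq d/2\}$ has probability at least $1/2$ under $F_{h_0}$. \qed

\subsection{Proof of Theorem \ref{T3}}

All estimates below are uniform over the vectors $Y$ with at most $m_n$ altered coordinates. By (\ref{RV}), assumption $[A1]$ holds with $\Gamma=3\gamma$ for large $n$. Lemmas \ref{stable} and \ref{noise} then give
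\begin{equation}
\sup_{K/4\leq j\leq K}|T(j)-g(j)|=O_{\PP}\big(K^{-1/2}+m_n/K\big)=O_{\PP}(\epsilon_n/p_n). \label{pilot}
\end{equation}
Note that $\epsilon_n$ tends to zero faster than every power of $p_n$. Therefore $T(K)\overset{\PP}{\rightarrow}\gamma$, and the final projection yields the last assertion of the theorem.

Now let $F\in\mathcal S_\tau$ with $\beta:=-\tau>0$. Write $\theta:=2^{-\beta}$, $r_n:=r_n(F,m_n)$, $Q:=Q(\gamma,\beta)$ and $\lambda:=\lambda(\gamma,\beta)$.\smallskip

\emph{The pilot estimates.} We have $\int\Phi'(s)ds=0$ and $-\int\Phi'(s)\log s\,ds=1$. Thus (\ref{SO}) and (\ref{g}) give, uniformly in $0<j\leq K$,
\begin{equation}
g(j)-\gamma=(c_\beta+o(1))\,a(n/j),\qquad c_\beta:=\int_0^1\Phi(s)s^{\beta-1}ds\in(0,1). \label{bias}
\end{equation}
By regular variation, $\epsilon_n/p_n^2=o(|a(1/p_n)|)$. Hence (\ref{pilot}) and (\ref{bias}) show that $\widehat\theta$, $\widehat R$ and $\widehat\lambda$ converge in probability to $\theta$, $2^{1/\beta}$ and $\lambda$. They also show that $T(K)-\gamma=O_{\PP}(p_n^{\beta/2})$. With probability tending to one, the projection interval thus contains $\gamma$, and projecting does not increase the error. It remains to bound $|S(\widehat k)-\gamma|$.\smallskip

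\emph{Absence of misleading plateaus.} Define $G$ by (\ref{S}) with $g$ in place of $T$, keeping $\widehat\theta$ and $\widehat\lambda$. By (\ref{bias}), $g(j)-g(j/2)=(1-\theta+o(1))(g(j)-\gamma)$. Consequently
\begin{equation}
G(j)-\gamma=(\lambda c_\beta+o_{\PP}(1))\,a(n/j)\quad\text{uniformly in }0<j\leq K. \label{G}
\end{equation}
Since $\lambda c_\beta>0$ and $\widehat R^{-\beta}\overset{\PP}{\rightarrow}1/2$, we obtain
\[
|G(j)-G(j/\widehat R)|=\big(\tfrac12+o_{\PP}(1)\big)|G(j)-\gamma|,
\]
again uniformly. So $G$ satisfies $[A2]$ with width $\widehat R$, with probability tending to one.\smallskip

\emph{The comparison point.} Choose $k_n$ with $\overline a(n/k_n)+k_n^{-1/2}+m_n/k_n\leq2r_n$. The function $\overline a\sim|a|$ is regularly varying with index $-\beta$. Trying $k=np_n^2$ in the definition of $r_n$ shows that $r_n=o(\overline a(1/p_n))$. It follows that $k_n\rightarrow\infty$ and $k_n/K\rightarrow0$.

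Put $M:=(Q/\xi)^2$ and $k:=Mk_n$, so that $\lambda M^\beta=\xi$ and $k\leq K$ for large $n$. We have $\overline a(n/k)\leq(2M^\beta+o(1))r_n$. By (\ref{G}), with probability tending to one,
\begin{equation}
\sup_{j\leq k}|G(j)-\gamma|\leq3\xi r_n. \label{b1}
\end{equation}

Let $R_1:=4\cdot2^{1/\beta}$, and apply Lemma \ref{noise} at the point $k/R_1$ with width $1$. With probability at least $1-4e^{-z^2/10}$, for all $j\in[k/R_1,K]$,
\[
\frac{D(j)+m_n}{j}\leq2z\sqrt{\frac{R_1}{k}}+\frac{R_1m_n}{k}\leq\frac{4zR_1r_n}{\sqrt M}.
\]
The right side tends to zero, so Lemma \ref{stable} gives $|T-g|\leq384\,\gamma\,2^{1/\beta}zr_n/\sqrt M$ on this range. With probability tending to one, $2\widehat R\leq R_1$ and $1+2/(1-\widehat\theta)\leq4/(1-\theta)$. In that case
\begin{equation}
\sup_{k/\widehat R\leq j\leq K}|S(j)-G(j)|\leq\frac{Qzr_n}{\sqrt M}=\xi zr_n. \label{b2}
\end{equation}

Lemma \ref{plateau} is deterministic, so it may be applied to each $Y$ with the random $G$ and $\widehat R$. By (\ref{b1}) and (\ref{b2}), its conditions hold with $\sigma=0$ and $r=\xi zr_n$; here $r\geq1/n$ for large $n$ because $r_n\geq n^{-1/2}$. The error is therefore at most $192\,\xi zr_n$, outside an event of probability at most $4e^{-z^2/10}+o(1)$. \qed

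\subsection{Proof of Theorem \ref{T4}}

Suppose that such estimators exist. We construct inductively functions $h_i$, sample sizes $n_i\uparrow\infty$ with $n_1\geq2$, points $1=s_0>s_1>\dots$ tending to zero, and numbers $d_i>0$. They will satisfy
\[
h_{i+1}=h_i\ \text{ on }(s_i,1),\qquad d_1\leq1/2,\qquad d_{i+1}\leq d_i/n_i,
\]
and $F_i:=F_{h_i}$ will have tail index $\gamma_i$, where $\gamma_1=2$ and $\gamma_{i+1}=\gamma_i-d_i$. At step $i$, both $s_i$ and $d_i$ are functions of $n_i$ that tend to zero, so these requirements are met by taking $n_i$ large.

Let $h_\infty:=\lim h_i$, $F_\infty:=F_{h_\infty}$ and $\gamma_\infty:=\lim\gamma_i$. Then $\gamma_\infty\geq1$ and $d_i\leq\gamma_i-\gamma_\infty\leq2d_i$. We shall also ensure that:
\begin{itemize}
\item[(a)] $\PP_{F_i}(\Err_{m_n}\geq d_i/2)\leq1/4$ for $n=n_i$;
\item[(b)] $n\TV(F_i,F_\infty)\leq m_n/4$ for $n=n_i$;
\item[(c)] $F_\infty\in\mathcal S_\tau$ has tail index $\gamma_\infty$, and the rate assumed for $\Err_0$ under $F_\infty$ is $o(d_i)$ along $n=n_i$.
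\end{itemize}
By (a), (b) and Proposition \ref{mimic}, $\PP_{F_\infty}(\Err_0>d_i/2)\geq1/2$ for $n=n_i$ and all $i$. This contradicts (c).\smallskip

(i) Let $h_1(p):=2+p^\beta$ and, with $n=n_i$,
\[
s_i:=\Big(\frac{m_n}{8n}\Big)^{1/(1+\beta)},\qquad d_i:=\frac{s_i^\beta}{2i},\qquad h_{i+1}:=h_i-d_i\Ind_{(0,s_i]}.
\]
Then $h_i(p)=\gamma_i+p^\beta$ on $(0,s_{i-1}]$, so $F_i\in\mathcal S_\tau$. As $\nu>\beta/(2\beta+1)$, the first term in (\ref{power}) is negligible with respect to the second. For fixed $i$ and $n\rightarrow\infty$ we thus have $r_n(F_i,m_n)\asymp d_i$. We can therefore take $n_i$ so large that (a) holds, $s_i^\beta\leq1/4$ and
\begin{equation}
n_i^{-\beta/(2\beta+1)}\leq d_i/i. \label{small}
\end{equation}

On $(0,s_i]$, both $h_i$ and $h_\infty$ lie within $s_i^\beta$ of $\gamma_i$, and $h_i\geq1$. Proposition \ref{dist} gives $\TV(F_i,F_\infty)\leq2s_i^{1+\beta}$, which is (b). For $s_i<p\leq s_{i-1}$ we have
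\[
0\leq h_\infty(p)-\gamma_\infty-p^\beta\leq2d_i\leq p^\beta/i.
\]
Hence $F_\infty\in\mathcal S_\tau$ with $a(t)\sim t^{-\beta}$, and (c) follows from (\ref{small}).\smallskip

(ii) Let $w(p):=\exp(-\sqrt{\log(1/p)})$ and $h_1:=2+w$. With $n=n_i$, put
\[
s_i:=\frac{m_n}{4n},\qquad d_i:=\frac1{\log n},\qquad h_{i+1}:=h_i-d_i\Big(1-\frac{w}{w(s_i)}\Big)_+.
\]
The functions $h_i$ are continuous, take values in $[1,3]$ and decrease with $i$. On $(0,s_{i-1}]$ we have $h_i=\gamma_i+C_iw$ with $C_i>0$, so $F_i\in\mathcal S_0$.

Below, $c$ denotes positive constants that depend only on $\nu$. For fixed $i$, the choice $k=n^{(1+\nu)/2}$ gives $r_n(F_i,m_n)=O(e^{-c\sqrt{\log n}})$. This is $o(\log^{-L-1}n)$, so (a) holds for large $n_i$. Property (b) follows from the first assertion of Proposition \ref{dist}.

Since $\gamma_\infty<\gamma_i$, on each interval $(s_i,s_{i-1})$ we have
\[
0\leq\frac{p\,h_\infty'(p)}{h_\infty(p)-\gamma_\infty}\leq\frac{p\,w'(p)}{w(p)}=\frac{1}{2\sqrt{\log(1/p)}}.
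\]
Thus $h_\infty(1/t)-\gamma_\infty$ is positive, decreasing and slowly varying. It tends to zero because $h_\infty\leq h_i$ for every $i$. Hence $F_\infty\in\mathcal S_0$.

Finally take $n=n_i$ and $k=n^{\nu/2}$, so that $k/n<s_i$ for large $i$. Using $C_{i+1}w(s_i)\leq2$, we get
\[
h_\infty(k/n)-\gamma_\infty\leq h_{i+1}(k/n)-\gamma_\infty
\leq2\,\frac{w(k/n)}{w(s_i)}+2d_{i+1}=O\big(e^{-c\sqrt{\log n}}\big),
\]
with a constant that does not depend on $i$. Therefore $r_{n_i}(F_\infty,0)\log^Ln_i=o(d_i)$, which is (c). \qed\bigskip

\noindent\textbf{Conclusion.}\medskip

\noindent Under second-order regular variation, protection against an unknown number of outliers is compatible with a rate-optimal automatic choice of the sample fraction precisely when the second-order parameter is negative. The bias can then be reduced by any fixed factor, although no order of magnitude can be gained. Our numerical constants are not optimized, Theorem \ref{T3} is not uniform in $F$, and we have not studied the finite-sample calibration of the rule. In the upper bounds, independence enters only through Lemma \ref{noise}, which suggests a route to dependent data.

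\section{\textbf{Appendix A}}\label{sec7}

\begin{lemma}\label{plateau}
Let $R>1$, and let $G:(0,K]\rightarrow\mathbb R$ satisfy $[A2]$ in place of $g$. Suppose that, for some $k\in[1,K]$ and $r\geq\max(1/n,\sigma/\sqrt k)$,
\begin{align*}
&|G(j)-\gamma|\leq r\ \text{ and }\ |S(j)-G(j)|\leq r+\sigma/\sqrt j&&\text{for }k/R\leq j\leq k,\\
&|S(j)-G(j)|\leq r&&\text{for }k\leq j\leq K.
\end{align*}
Then the plateau rule satisfies $|S(\widehat k)-\gamma|\leq192\,r$.
\end{lemma}

\begin{proof}
We have $|S(k)-\gamma|\leq2r$, and $|S(j)-\gamma|\leq2r+\sigma/\sqrt j$ on $[k/R,k]$. So $k$ is $4r$-flat. For $\delta\geq4r$, the point $l:=k_\delta$ therefore exists and $l\geq k$. We claim that
\begin{equation}
|S(k_\delta)-\gamma|\leq8\delta\quad\text{for all }\delta\geq4r. \label{claim}
\end{equation}
If $l/R\leq k$, then $k$ lies in the window of $l$. Hence $|S(l)-S(k)|\leq\delta+r$ and $|S(l)-\gamma|\leq\delta+3r$. If $l/R>k$, the window of $l$ lies in $[k,K]$, and there $|G(j)-G(l)|\leq\delta+3r$. By $[A2]$, $|S(l)-\gamma|\leq r+4(\delta+3r)$. Both bounds are at most $8\delta$.

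Let $\delta_*$ be the smallest element of $\mathcal D$ that is at least $4r$, so that $\delta_*\leq8r$. By (\ref{claim}), $\delta_*$ satisfies (\ref{agree}), whence $\widehat\delta\leq\delta_*$. Using (\ref{agree}) for $\widehat\delta$ with $\delta'=\delta_*$, we find $|S(\widehat k)-\gamma|\leq16\delta_*+8\delta_*\leq192\,r$.
\end{proof}

\begin{lemma}\label{stable}
Assume $[A1]$ with some $\Gamma>0$, and let $Y$ have at most $m$ altered coordinates. For $0<j\leq K$ put $\eta:=(D(j)+m)/j$. If $\eta\leq1/8$, then $|T(j)-g(j)|\leq8\Gamma\eta$. In all cases,
\[
|\min(T(j),2\Gamma)-g(j)|\leq16\Gamma\min(1,\eta).
\]
\end{lemma}

\begin{proof}
Put $u(x):=n\overline F(x)$. Since $X_i>x$ if and only if $nV_i<u(x)$, we have $|N(x)-B(u(x))|\leq m$. By $[A1]$, the set
\[
J:=\{x:j/8<u(x)\leq j\}=[U(n/j),U(8n/j))
\]
has measure at most $\Gamma$ under $dx/x$. In particular $0\leq g(j)\leq2\Gamma$.

Let $\eta\leq1/8$. Then $|N(x)-u(x)|\leq\eta j$ whenever $u(x)\leq j$. If $u(x)\leq j/8$, it follows that $N(x)\leq j/4$. If $u(x)>j$, then $N(x)\geq B(j)-m\geq7j/8$. Hence $\Phi(N(x)/j)$ and $\Phi(u(x)/j)$ both vanish outside $J$, and on $J$ they differ by at most $8\eta$. This proves the first assertion, and also the second when $\eta\leq1/8$. When $\eta>1/8$, the second holds because both terms lie in $[0,2\Gamma]$.
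\end{proof}

\begin{lemma}\label{noise}
Let $0<k\leq n/4$, $R\geq1$ and $z\geq4$. With probability at least $1-2(2+\log_2R)e^{-z^2/10}$,
\[
D(j)/j\leq2z/\sqrt{\min(j,k)}\quad\text{for all }j\in[k/R,n/4].
\]
\end{lemma}

\begin{proof}
The process $W(u):=(B(u+)-u)/(1-u/n)$, $0\leq u<n$, is a martingale. Let $0<y\leq v\leq n/2$. Doob's inequality for $e^{\pm tW}$ bounds $\PP(\sup_{u\leq v}|W(u)|>y)$ by the sum of the two Chernoff bounds for a deviation of size $y/2$ of the binomial variable $B(v)$. Bernstein's form of these bounds gives
\[
\PP(D(v)>y)\leq2\exp\Big(-\frac{(y/2)^2}{2(v+y/6)}\Big)\leq2e^{-y^2/(10v)}.
\]
The last bound also holds for $y>v$, since $D(v)\leq v$.

Apply it at the points $v=2^ik\leq n/2$, with $y=z\sqrt{2^ik}$ for the integers $-\log_2R\leq i\leq0$ and with $y=z2^i\sqrt k$ for $i\geq1$. As $\sum_{i\geq1}e^{-2^iz^2/10}\leq e^{-z^2/10}$, the total probability of failure is as stated. For $2^{i-1}k<j\leq2^ik$, use $D(j)\leq D(2^ik)$ and $2^ik<2j$.
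\end{proof}

\begin{proposition}\label{dist}
Let $\TV$ denote total variation distance and $\KL$ Kullback--Leibler divergence. If $h_0=h_1$ on $(p,1)$, then $\TV(F_{h_0},F_{h_1})\leq p$. If moreover $|h_1(s)/h_0(s')-1|\leq d\leq1/2$ for all $s,s'\leq p$, then
\[
\KL(F_{h_1}\|F_{h_0})\leq pd^2\quad\text{and}\quad\TV(F_{h_0},F_{h_1})\leq pd.
\]
\end{proposition}

\begin{proof}
Let $q_i(t):=\int_0^th_i(e^{-s})ds$ and $\phi:=q_0^{-1}\circ q_1$, which are increasing bi-Lipschitz maps. If $E$ is standard exponential, then $F_{h_i}$ is the cdf of $\exp q_i(E)$. It therefore suffices to compare the laws of $\phi(E)$ and $E$. We have $\phi(t)=t$ for $t\leq t_0:=\log(1/p)$, which proves the first assertion.

Under the additional assumption, $|\phi'-1|\leq d$ almost everywhere. The log-likelihood ratio at the point $\phi(t)$ is $\phi(t)-t-\log\phi'(t)$, and integration by parts gives $\mathbf E[\phi(E)-E]=\mathbf E[\phi'(E)-1]$. Since $x-\log(1+x)\leq x^2$ for $|x|\leq1/2$,
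\[
\KL(F_{h_1}\|F_{h_0})=\mathbf E\big[\phi'(E)-1-\log\phi'(E)\big]\leq pd^2.
\]
The two conditional laws on $(t_0,\infty)$ thus have divergence at most $d^2$. Pinsker's inequality, applied to them, gives the last assertion.
\end{proof}

\begin{proposition}\label{mimic}
Let the tail indices of $F_0$ and $F_1$ differ by at least $d$, and let $n\TV(F_0,F_1)\leq m/4$ with $m\geq1$. Then every estimator satisfies
\[
\PP_{F_0}(\Err_m\geq d/2)+\PP_{F_1}(\Err_0>d/2)\geq3/4.
\]
\end{proposition}

\begin{proof}
Couple the two samples maximally, coordinate by coordinate. By Markov's inequality, with probability at least $3/4$ they differ in at most $m$ places. On that event the sample from $F_1$ is an admissible contamination of the sample from $F_0$. The estimate computed from it is either more than $d/2$ away from the tail index of $F_1$, or at least $d/2$ away from that of $F_0$.
\end{proof}

\end{document}
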